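# A Helly-Type Theorem for Sharing Branch-and-Bound Trees across Perturbed Mixed-Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a single branch-and-bound tree must be to prove prescribed dual bounds for $M$ arbitrary perturbations of a mixed-integer linear program with $n$ binary variables. Suppose that every $t$ of the perturbed problems share a tree with $N$ leaves. Stacking these trees gives a common tree with $N^{\lceil M/t\rceil}$ leaves. We prove that $N^{O((1+\log_t n)(1+\log_t M))}$ leaves suffice once $t$ exceeds a polylogarithm of $n$ and $N$, and that this exponent is optimal up to a constant factor. For $N$ and $M$ polynomial in $n$, a common tree of quasi-polynomial size is guaranteed exactly when $t=\Omega(\log^2 n/\log\log n)$, and one of polynomial size exactly when $t=n^{\Omega(1)}$. As an application, consider a polytope of adverse objective perturbations with polynomially many vertices. If each of its points has a small tree proving that the nominal solution stays optimal, then one quasi-polynomial tree proves this on the whole polytope shrunk by a polylogarithmic factor. With one stored multiplier vector per node, the worst-case shrinkage is instead $\sqrt n$, up to logarithmic factors.

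**Keywords:** Sensitivity Analysis · Branch-and-Bound · Tree Size · Helly-Type Theorems

## 1 Introduction

A branch-and-bound tree built for one mixed-integer linear program (MILP) remains a valid disjunction when the data change. Deza, Badilla and Dey [7] use this to compute dual bounds online from a tree and node multipliers stored offline. They split the resulting gap into a part due to reusing the tree and a part due to reusing the multipliers, and they suggest larger trees as a way to strengthen the bounds. We study how much larger a tree must be to serve a whole family of perturbations.

For $\Delta=(\Delta_A,\Delta_b,\Delta_c)$, let

$$z(\Delta)=\min\{(c+\Delta_c)^\top x : (A+\Delta_A)x\ge b+\Delta_b,\ \ell\le x\le u,\ x_i\in\{0,1\}\ \forall i\in\mathcal B\}.$$

All bounds are finite, $[\ell_i,u_i]=[0,1]$ for $i\in\mathcal B$, and $1\le|\mathcal B|\le n$. The numbers of constraints and continuous variables are unrestricted. Throughout, $\log$ is to base 2 and $\nu:=2n+1$.

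A *box* $F$ is obtained from $[\ell,u]$ by fixing some binary variables. We write $z^F_{LP}(\Delta)$ for the value of the LP relaxation over $F$, which is $+\infty$ if that LP is infeasible. Trees branch on free binary variables and use no cuts. The *size* $|\mathcal T|$ of a tree is its number of leaves. Reoptimizing the leaf LPs gives the dual bound

$$g_{\mathcal T}(\Delta)=\min_{F\text{ a leaf of }\mathcal T} z^F_{LP}(\Delta)\le z(\Delta).$$

A *scenario* is a pair $(\Delta^j,\beta_j)$ consisting of a perturbation and a target bound. A box $F$ *closes* scenario $j$ if $z^F_{LP}(\Delta^j)\ge\beta_j$. For a set $J$ of scenarios, let $S(J)$ be the least size of a tree in which every leaf closes every $j\in J$. When $\beta_j=z(\Delta^j)$, this is the size needed to make the tree reuse gap of [7] vanish on $J$.

Attaching one tree below every leaf of another shows that $S(J\cup J')\le S(J)S(J')$, and exponential growth does occur. For example, take the constraints $x_{2j-1}+x_{2j}\le 3/2$ for $j\in[M]$, and let scenario $j$ minimize $-x_{2j-1}-x_{2j}$ with target $-1$. Three leaves suffice for each scenario. Every leaf of a common tree must fix a variable in each pair, so $S([M])\ge 2^M$.

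In this example the difficulty is visible in small subfamilies, since any $t$ scenarios already need $2^t$ leaves. We ask whether this is always so:

*If every few scenarios share a small tree, must all of them share a small tree?*

**Related papers.** Tree reuse goes back to Schrage and Wolsey [17]. It has been developed for dual functions [11], reoptimization [10], parametric disjunctive cuts [14], and perturbations of all the data [7]. These works do not bound the size of a tree that serves a family of instances. Exponential lower bounds from disjoint copies, like the one above, are standard; see Cheng and Basu [5]. Basu et al. [1] use Helly numbers to bound certificates for a single instance from below. Their Helly property concerns intersections of constraints, whereas ours concerns the existence of small trees.

The closest question we know of was studied by Drucker [8]. He showed that the decision tree depth needed to compute subfamilies of Boolean functions can, after scaling, approximate essentially any monotone subadditive set function. This suggests that stacking trees cannot be improved in general, and we know of no earlier general improvement. We show that it can be improved exponentially when $t$ is moderately larger than $\log N$.

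Our proof builds on three known ideas. The first is decision tree rank [9, 6]. The second is the Prover–Delayer games that characterize rank [16] and size [3]. The third is the counting behind Occam's razor [4] and halving bounds in exact learning [12]. Passing from rank to size loses a factor $\log n$ in the exponent, so we use a measure that interpolates between the two. The $\sqrt n$ upper bound in Section 5 adapts the dominating-simplex idea of Ben-Tal, El Housni and Goyal [2].

**Main Contributions.**

1. *A Helly-type bound.* If every $t$ of $M$ scenarios share a tree of size $N$, and $t$ is at least polylogarithmic, then all of them share a tree of size $N^{O((1+\log_t n)(1+\log_t M))}$ (Theorem 1). The perturbations may have any magnitude and may affect $A$, $b$ and $c$.
2. *Uncertainty sets.* For sparse perturbations and for objective polytopes, it is enough to assume that individual instances in a larger set have small trees (Corollaries 1 and 2).
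3. *Tightness.* Explicit, compact MILPs match both parts of Theorem 1 (Theorem 2). This determines the thresholds on $t$ for quasi-polynomial and for polynomial size (Corollary 3).
4. *Tree reuse versus multiplier reuse.* With one stored multiplier vector per node, the polylogarithmic loss of Corollary 2 becomes $\sqrt n$ up to logarithmic factors, even under the full propagation of [17, 7] (Theorem 3).

Section 2 proves the Helly-type bound and Section 3 applies it to uncertainty sets. Section 4 gives the lower bounds, Section 5 treats stored multipliers, and Section 6 concludes.

## 2 Common trees for finite families

### 2.1 Helly-type bound

**Theorem 1.** *Consider $M$ scenarios and a positive integer $t$, and suppose that $S(J)\le N$ whenever $|J|\le t$.*

1. *If $p\ge2$ is an integer and $t\ge p^2\log N\log\nu$, then*
$$S([M])\le 2N^{(3+\log_p\nu)(1+\log_p M)}.$$
2. *For every $t$,*
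$$S([M])\le 2N^{(3+\log\nu)\left(1+\nu^{(\log N)/t}\ln M\right)}.$$

In particular, if $N\ge2$ and $t\ge\max\{16,(\log N\log\nu)^2\}$, then $p=\lfloor t^{1/4}\rfloor$ gives

$$S([M])\le N^{O((1+\log_t n)(1+\log_t M))}.\tag{1}$$

**Remark 1.** The proof uses only one property of LP bounds: a scenario closed by a box is closed by all of its sub-boxes. The theorem therefore holds for any pruning rule with this property. It also holds for bounded general integer variables, with $n$ replaced by the number $\sum_i(u_i-\ell_i)$ of variable disjunctions.

The proof constructs a decreasing sequence of boxes. Each step closes a fixed fraction of the remaining scenarios, yet reduces the difficulty of closing all of them by a factor of at most $N$. The sequence is short, so the initial difficulty is small. We first define the measure of difficulty.

### 2.2 Rounded tree size

Fix an integer $p\ge1$ and let $\gamma=2^{1/p}$. For $a\ge1$, let $\langle a\rangle$ be the largest integer power of $\gamma$ that is at most $a$.

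**Definition 1.** The *rounded size* of a tree consisting of one leaf is $\phi=1$. For a tree whose root has subtrees $\mathcal T_0$ and $\mathcal T_1$, it is
$$\phi(\mathcal T)=\langle\phi(\mathcal T_0)+\phi(\mathcal T_1)\rangle.$$
For a box $F$, let $\Phi(F)$ be the least rounded size of a tree rooted at $F$ in which every leaf closes all $M$ scenarios.

Such a tree exists under the hypothesis of Theorem 1. Indeed, a box that fixes all binary variables lies in a leaf of every tree, so it closes every scenario. For $p=1$, $\log\phi$ is the rank of [9]. As $p\to\infty$, $\phi$ tends to the size.

Let $F_{i,s}$ denote the box $F$ with $x_i$ fixed to $s$. Put $\bar p=\max\{2,p\}$ and $C=3+\log_{\bar p}\nu$.

**Lemma 1.** *The following hold.*

1. *If $G\subseteq F$, then $\Phi(G)\le\Phi(F)$.*
2. *If $x_i$ is free in $F$, then $\Phi(F)\le\Phi(F_{i,0})+\Phi(F_{i,1})$.*
3. *Every tree satisfies $|\mathcal T|\le2\phi(\mathcal T)^C$.*

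*Proof.* Restricting a tree to $G$ replaces some nodes by one of their children. The recursion for $\phi$ is monotone, and a node has rounded size at least that of each child. This proves part 1. For part 2, join optimal trees for the two sub-boxes.

For part 3, we show by induction that a tree of height at most $h\le n$ satisfies $|\mathcal T|\le(1+h/n)\phi(\mathcal T)^C$. This is clear for a single leaf. Otherwise, let $a\ge a'$ be the rounded sizes of the two subtrees and let $s=\langle a+a'\rangle$. Then $s\ge a$ and $a+a'<\gamma s$.

Suppose first that $s>a$. Then $\gamma a\le s$, so
$$a'<(s-a)+(\gamma-1)s\le(1+\gamma)(s-a)\le3(s-a).$$
By convexity and $C\ge3$,
$$s^C\ge a^C+Ca^{C-1}(s-a)\ge a^C+(a')^C,$$
and the induction step follows.

Suppose now that $s=a$, so that $a'<(\gamma-1)a$. If $p\ge2$, then $\gamma-1\le1/p$. If $p=1$, then $a'<a$ and both are powers of two. In either case $a'\le a/\bar p$, and hence $(a')^C\le a^C/\nu$. Therefore
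$$|\mathcal T|\le\Big(1+\frac{h-1}{n}\Big)a^C+\frac{2a^C}{\nu}\le\Big(1+\frac hn\Big)s^C.\qquad\square$$

### 2.3 A short list of boxes for all small trees

There can be exponentially many trees of size $N$, and exponentially many boxes can occur as their leaves. The next lemma reduces them to a much shorter list.

**Lemma 2.** *For every box $F$ there is a set $\mathcal H(F)$ of at most $\nu^{p\log N}$ sub-boxes of $F$ such that:*

1. *every $G\in\mathcal H(F)$ satisfies $\Phi(G)\ge\Phi(F)/N$;*
2. *every tree of size at most $N$ rooted at $[\ell,u]$ has a leaf that contains a member of $\mathcal H(F)$.*

*Proof.* For each box $G$, choose once and for all an inclusion-minimal sub-box $G^\circ$ with $\Phi(G^\circ)=\Phi(G)$. The values of $\Phi$ are powers of $\gamma$. By minimality and Lemma 1(1), fixing any free binary variable of $G^\circ$ divides $\Phi$ by at least $\gamma$.

A *move* replaces a box $G$ by $(G_{i,s})^\circ$, where $x_i$ is free in $G$ and $s\in\{0,1\}$. Let $\mathcal H(F)$ consist of the boxes $G$ that are reachable from $F^\circ$ by moves and satisfy $\Phi(G)\ge\Phi(F)/N$. Each of these moves divides $\Phi$ by at least $\gamma$, so such a box is reached in at most $d=\lfloor p\log N\rfloor$ moves. Thus
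$$|\mathcal H(F)|\le\sum_{k=0}^d(2n)^k\le\nu^d.$$

Now let $|\mathcal T|\le N$, and write $\mathcal T_v$ for the subtree at node $v$. We walk down $\mathcal T$ while maintaining a reachable box $G$ that lies in the box of the current node $v$ and satisfies
$$\frac{\Phi(G)}{|\mathcal T_v|}\ge\frac{\Phi(F)}{N}.\tag{2}$$
We start at the root with $G=F^\circ$. Suppose $v$ branches on $x_i$ and has children $v_0,v_1$.

- If $x_i$ is fixed in $G$, we keep $G$ and go to the child that contains it. The denominator in (2) decreases.
- If $x_i$ is free in $G$, then Lemma 1(2) and $|\mathcal T_v|=|\mathcal T_{v_0}|+|\mathcal T_{v_1}|$ give an $s$ with $\Phi(G_{i,s})/|\mathcal T_{v_s}|\ge\Phi(G)/|\mathcal T_v|$. We go to $v_s$ and replace $G$ by $(G_{i,s})^\circ$.

At a leaf we have $|\mathcal T_v|=1$, so (2) shows that $G\in\mathcal H(F)$. $\square$

*Proof of Theorem 1.* Put $H=\nu^{p\log N}$ and $\kappa=1-H^{-1/t}$. Let $O(F)$ be the set of scenarios that $F$ does not close, and suppose it is nonempty.

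The entries of any tuple in $O(F)^t$ share a tree of size at most $N$. By Lemma 2, some member of $\mathcal H(F)$ closes all of them. By the pigeonhole principle, a single $G\in\mathcal H(F)$ does so for at least $|O(F)|^t/H$ tuples. This box must then close at least $|O(F)|H^{-1/t}$ members of $O(F)$. Since $G\subseteq F$,
$$|O(G)|\le\kappa|O(F)|\qquad\text{and}\qquad\Phi(G)\ge\Phi(F)/N.$$

Iterate this step from $F=[\ell,u]$. If $\kappa^kM<1$, then within $k$ steps we reach a box that closes every scenario, and such a box has $\Phi=1$. Hence $\Phi([\ell,u])\le N^k$, and Lemma 1(3) gives
$$S([M])\le2N^{Ck}.$$

For part 1, we have $\kappa\le(\ln H)/t\le p\log N\log\nu/t\le1/p$, so we may take $k=\lfloor\log_pM\rfloor+1$. For part 2, set $p=1$. Then $\kappa\le\exp(-\nu^{-(\log N)/t})$, so we may take $k=\lfloor\nu^{(\log N)/t}\ln M\rfloor+1$. $\square$

**Remark 2.** Part 2 is constructive. Its proof shows that there is a common tree of rank at most $r=\lfloor k\log N\rfloor$, and the search of Ehrenfeucht and Haussler [9] finds one. At a box with open scenarios, the search tries every single fixing with rank budget $r-1$. After the first success, it continues on the opposite fixing with budget $r$. This is correct by Lemma 1(1) and solves $M\nu^{O(r)}$ LPs, which is $M$ times a polynomial in the bound of part 2.

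## 3 Common trees for uncertainty sets

The hypothesis of Theorem 1 concerns groups of scenarios. In two natural settings, a group is dominated by a single larger perturbation, so it suffices to assume that individual instances are easy. Let $U(n,N,M,t)$ denote the smallest of the bounds supplied by Theorem 1, and fix a target $\beta\in\mathbb R$.

### 3.1 Sparse perturbations

Suppose that $\ell\ge0$ and that $d$ entries of $(A,b,c)$ may change, entry $e$ by at most $\rho_e$ in either direction. Let $\mathcal D_k$ be the set of such perturbations that change at most $k$ entries. Thus $\mathcal D_1$ consists of the single-coefficient what-if queries.

**Corollary 1.** *Suppose every $\Delta\in\mathcal D_{kt}$ has a tree of size at most $N$ with $g_{\mathcal T}(\Delta)\ge\beta$. Then one tree of size at most $U(n,N,d^k,t)$ satisfies $g_{\mathcal T}(\Delta)\ge\beta$ for all $\Delta\in\mathcal D_k$.*

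*Proof.* For a set $E$ of entries, let $\Delta^E$ raise the entries of $A$ in $E$, and lower the entries of $b$ and $c$ in $E$, each by $\rho_e$. Since $x\ge0$, every admissible $\Delta$ supported in $E$ satisfies $z^F_{LP}(\Delta)\ge z^F_{LP}(\Delta^E)$ for all boxes $F$.

It therefore suffices to close the at most $d^k$ scenarios $(\Delta^E,\beta)$ with $1\le|E|\le k$. Any $t$ of them share the tree for $\Delta^{E_1\cup\dots\cup E_t}\in\mathcal D_{kt}$, so Theorem 1 applies. $\square$

### 3.2 Objective polytopes

Let $x^*$ be a nominal optimal solution, and complement variables so that $x^*_i=0$ for all $i\in\mathcal B$. A perturbation of the binary costs that works against $x^*$ then has the form $\Delta(w)=(0,0,-w)$, with $w\ge0$ supported on $\mathcal B$.

We say that $\mathcal T$ *covers* $w$ if $g_{\mathcal T}(\Delta(w))\ge\beta$. For $\beta=z(0)$, such a tree proves that $x^*$ remains optimal. For smaller $\beta$, it proves that $x^*$ is within $z(0)-\beta$ of optimal. Given such vectors $w^1,\dots,w^M$, let
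$$W=\operatorname{conv}\{0,w^1,\dots,w^M\}.$$

**Corollary 2.** *Suppose every $w\in W$ is covered by a tree of size at most $N$. Then, for every positive integer $t$, one tree of size at most $U(n,N,M,t)$ covers all of $W/t$.*

*Proof.* Consider the scenarios $(\Delta(w^j/t),\beta)$. If $|J|\le t$, then $\sum_{j\in J}w^j/t$ belongs to $W$ and dominates $w^j/t$ for each $j\in J$. A tree covering this sum shows that $S(J)\le N$. Theorem 1 now gives a tree covering every $w^j/t$. Since $g_{\mathcal T}(\Delta(w))$ is concave and nonincreasing in $w$, this tree covers $W/t$. $\square$

**Remark 3.** Corollary 2 has no analogue for polytopes of right-hand sides. Minimize $-\theta$ over $\theta\in[0,1]$ and $x\in\{0,1\}^n$, subject to
$$\theta\le x_i+\delta_i,\qquad \theta\le1-x_i+\delta_i\qquad(i\in[n]).$$
Every $\delta\ge0$ with $\sum_i\delta_i\le n/4$ has some $\delta_i\le1/4$, and branching on that $x_i$ proves the bound $-1/4$. Now shrink this simplex by a factor $t$. At a leaf of depth at most $n/(2t)$, set $\delta_i=1/2$ on the fixed variables and $\delta_i=0$ elsewhere. Then $\theta=1/2$ is feasible for the leaf LP. A common tree therefore needs at least $2^{n/(2t)}$ leaves.

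## 4 Worst-case analysis

We prove the lower bounds in the setting of Corollary 2. The scenarios in its proof satisfy the hypothesis of Theorem 1, so the lower bounds apply to both results.

**Theorem 2 (Tightness of Theorem 1).** *For each choice of parameters below, there is an instance satisfying the hypothesis of Corollary 2 with $\beta=z(0)$, in which every tree covering $w^1/t,\dots,w^M/t$ has size at least $S$. The instance has encoding length polynomial in $n$.*

1. *For integers $t\ge2$ and $1\le h,r\le t$:*
$$N=(t+1)^r,\qquad n,M\le t^{O(h)},\qquad S=N^{h^2/2}.$$
2. *For integers $s\ge4$, $d\ge1$, $t=sd$ and $M>t$:*
$$N=2^d,\qquad n=2M^s,\qquad S=2^{M/s}.$$

In part 1, take $t$ large and $h,r\le t^{1/5}$. Then (1) applies and gives $N^{O(h^2)}$, so its exponent is optimal up to a constant factor. In part 2, we have $\log S=(n/2)^{(\log N)/t}/s$. This matches the logarithm of the bound in Theorem 1(2) up to a factor polylogarithmic in $n$ and $N$.

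**Corollary 3.** *Let $S^*(n,t)$ be the largest value of $S([M])$ under the hypothesis of Theorem 1 with $N=n$ and $M\le n$. For $t=t(n)$:*

1. *$S^*(n,t)\le n^{O(1)}$ if and only if $t=n^{\Omega(1)}$;*
2. *$S^*(n,t)\le2^{(\log n)^{O(1)}}$ if and only if $t=\Omega(\log^2n/\log\log n)$.*

*The same thresholds hold for the shrinkage factor in Corollary 2.*

We first reduce Theorem 2 to a combinatorial problem. A *pattern* on binary variables $y_1,\dots,y_L$ is a pair of disjoint sets $X,Z\subseteq[L]$. A partial assignment *eliminates* the pattern if it fixes a variable of $X$ to either value, or fixes a variable of $Z$ to 1. A tree on $y$ eliminates a set of patterns if every leaf eliminates each of them.

**Lemma 3.** *Let $(X_j,Z_j)$, $j\in[M]$, be patterns on $L$ variables. Suppose that any $t$ or fewer of them are eliminated by a tree of size at most $N$, while eliminating all of them requires size at least $S>1$. Then there is an instance as in Theorem 2 with $L+M(t+1)^2\lceil\log S\rceil$ binary variables.*

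*Proof.* Let $R=\lceil\log S\rceil$ and $K=(t+1)^2R$. Besides $y$, introduce binary variables $x$ in disjoint blocks $I_1,\dots,I_M$ of size $K$, and continuous variables $\theta\in[0,1]^M$. Write $x(I)=\sum_{i\in I}x_i$ and $\sigma=\sum_j\theta_j$. Minimize $\sigma$ subject to the following constraints for all $j\in[M]$:
$$\begin{aligned}
\theta_j/2\le y_e&\le1-\theta_j/2 &&(e\in X_j),\\
y_e&\le1-\theta_j &&(e\in Z_j),\\
x(I_j)&\le K\theta_j+R\sigma.
\end{aligned}$$
The origin is optimal, so $\beta=z(0)=0$. Let $w^j$ equal $1/((t+2)R)$ on block $I_j$ and zero elsewhere.

*Each $w\in W$ has a small tree.* Write $w=\sum_j\mu_jw^j$ with $\mu\ge0$ and $\sum_j\mu_j\le1$. The set $J=\{j:\mu_j>1/(t+1)\}$ has at most $t$ elements. Take a tree of size at most $N$ that eliminates $J$. At each leaf, the constraints force $\theta_j=0$ for all $j\in J$. Every feasible point of the leaf LP therefore satisfies
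$$w^\top x\le\frac{\sum_j\mu_j(K\theta_j+R\sigma)}{(t+2)R}\le\frac{K/(t+1)+R}{(t+2)R}\,\sigma=\sigma.$$
So this tree covers $w$.

*A common tree is large.* Let $|\mathcal T|<S$. Working down from the root, replace each node that branches on an $x$-variable by a child with the fewest leaves. This gives a tree on $y$ of size less than $S$, so one of its leaves fails to eliminate some pattern $j$.

Consider the corresponding leaf of $\mathcal T$. Each $x$-branching on its path at least halves the size of the subtree. Since $|\mathcal T|<2^R$, the leaf fixes at most $R-1$ of the $x$-variables.

Set $\theta$ equal to the $j$-th unit vector and $y_e=1/2$ for $e\in X_j$. Set the free variables of $I_j$ to 1 and all other free binary variables to 0. This point is feasible for the leaf LP, and
$$x(I_j)>K-R=t(t+2)R.$$
Its perturbed objective value $1-(w^j/t)^\top x$ is negative, so $\mathcal T$ does not cover $w^j/t$. $\square$

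*Proof of Theorem 2.* **Part 1.** Choose a prime $q$ with $2ht\le q\le4ht$. For every $a\in\mathbb F_q$ and every polynomial $\pi$ over $\mathbb F_q$ of degree less than $2h$, introduce a variable $y_{a,\pi}$. Each polynomial $\pi$ defines a pattern
$$X_\pi=\{(a,\pi):a\in\mathbb F_q\},\qquad Z_\pi=\{(a,\pi'):\pi'(a)\ne\pi(a)\}.$$
Take $r$ copies of this system on disjoint sets of variables. Then $M=rq^{2h}$ and $L=qM$.

Let $J$ be a set of at most $t$ polynomials in one copy. Two distinct polynomials agree at no more than $2h-1$ points, and $(t-1)(2h-1)<q$. So each $\pi\in J$ differs from all other members of $J$ at some point $a$. (This is the separation property of Kautz–Singleton codes [13].) Branch on $y_{a,\pi}$. The value 1 eliminates all of $J$, and the value 0 eliminates $\pi$. Continuing along the zero branch eliminates $J$ with at most $t+1$ leaves. Stacking these trees over the copies eliminates any $t$ patterns with at most $(t+1)^r=N$ leaves.

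Now consider a tree that eliminates all patterns, and put $Q=q^h$. For each copy, choose a binary string of length $Q$ with exactly $h$ ones. We use these strings to select a path in the tree.

At any point on the path, call $\pi$ *consistent* if $\pi(a)=\pi'(a)$ for every variable $y_{a,\pi'}$ of its copy that has been set to 1. At a branching on $y_{a,\pi}$, proceed as follows:

- If $\pi$ is consistent and the string of its copy has unread bits, follow the next bit.
- Otherwise, follow the value 0.

In each copy, the consistent polynomials are the solutions of at most $h$ linear equations in $2h$ unknowns. This system is solvable, because each new equation is satisfied by the consistent polynomial that introduced it. So at least $Q$ polynomials of each copy are consistent at the leaf.

Each of these polynomials was consistent along the whole path. Its pattern can only have been eliminated by a branching on one of its own variables. Hence each copy has at least $Q$ branchings on consistent polynomials, and all strings have been read completely.

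The path determines which branchings read a bit, so the leaf determines the strings. The number of leaves is therefore at least
$$\binom{Q}{h}^r\ge\Big(\frac{q^h}{h}\Big)^{hr}\ge q^{rh^2/2}\ge N^{h^2/2},$$
where we used $h\le q^{h/2}$ and $q\ge t+1$. Apply Lemma 3. Since $q\le4t^2$ and $h,r\le t$, both $M$ and the number of binary variables are at most $t^{O(h)}$.

**Part 2.** Introduce a variable $y_E$ for each $s$-element set $E\subseteq[M]$. Let $X_j=\{E:j\in E\}$ and $Z_j=\emptyset$. Any $sd$ patterns are eliminated by branching fully on $d$ variables, which takes $2^d$ leaves.

Each fixing eliminates only $s$ patterns. In a tree eliminating all patterns, every leaf thus has depth at least $M/s$, so the size is at least $2^{M/s}$. Since $t+1\le M$, Lemma 3 gives an instance with at most $M^s+M^4\le2M^s$ binary variables. $\square$

*Proof of Corollary 3.* Sufficiency follows from (1) and Theorem 1(2), respectively. For necessity, we may pass to a subsequence of values of $n$. We may also increase $t$, since the worst-case size is nonincreasing in $t$ in both settings.

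Suppose $t=n^{o(1)}$, and assume $t\ge\log n$. Apply Theorem 2(1) with $h=r=\lfloor\varepsilon\log_tn\rfloor$, where $\varepsilon>0$ is a small absolute constant. Then $N$, $M$ and the number of binary variables are at most $n$. Also $N=n^{\Omega(1)}$ and $h\to\infty$, so $S=n^{\omega(1)}$.

Suppose $t=o(\log^2n/\log\log n)$. Apply Theorem 2(2) with
$$d=\lfloor\log n\rfloor,\qquad s=\max\{4,\lceil t/d\rceil\},\qquad M=\lfloor(n/2)^{1/s}\rfloor.$$
Here $s=o(\log n/\log\log n)$, so $M=(\log n)^{\omega(1)}$, and $M>sd\ge t$ for large $n$. Thus $\log S=M/s=(\log n)^{\omega(1)}$. $\square$

## 5 Stored multipliers

The bound $g_{\mathcal T}$ reoptimizes the leaf LPs. The online method of [7] instead stores one vector $\lambda^v\ge0$ at each node $v$, whose box we denote by $F_v$. In the setting of Section 3.2, it evaluates
$$f^v(w)=\min_{x\in F_v}\{\mathcal L(x,\lambda^v)-w^\top x\},\qquad\mathcal L(x,\lambda)=c^\top x+\lambda^\top(b-Ax).$$

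Let $f(w)$ be the minimum of $f^v(w)$ over the leaves. Full propagation sets $BB^v=f^v$ at a leaf, and $BB^v=\max\{f^v,\min\{BB^{v_0},BB^{v_1}\}\}$ at a node with children $v_0,v_1$. Then $f(w)\le BB^{\rm root}(w)\le g_{\mathcal T}(\Delta(w))$.

We allow the tree and the multipliers to be chosen with full knowledge of $W$. Even so, the loss is much larger than in Corollary 2.

**Theorem 3.** *The following hold.*

1. *Under the hypothesis of Corollary 2, there is a tree of size at most $(n+1)N^2$ with multipliers such that $f\ge\beta$ on $W/\sqrt n$.*
2. *For every $M$, there is an instance with $n=M^2$ that satisfies the hypothesis of Corollary 2 with $N=1$ and $\beta=z(0)$, and has the following property. If a tree $\mathcal T$ with any multipliers satisfies $BB^{\rm root}\ge\beta$ on $W/\alpha$, where $\alpha\ge1$, then*
$$\alpha\ge\frac{\sqrt n}{1+3\log|\mathcal T|}.$$

*Proof.* **Part 1.** If a tree covers $w$, then LP duality gives, for each leaf $F$, a vector $\lambda\ge0$ with
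$$\mathcal L(x,\lambda)\ge\beta+w^\top x\qquad\text{for all }x\in F.\tag{3}$$
This includes infeasible leaves, where the Lagrangian dual is unbounded.

Let $a_i=\max_{w\in W}w_i$. Number the variables so that $a_1\ge\dots\ge a_k>0$ and all other $a_i$ vanish. Let $\bar w$ maximize $\sum_{i\le k}\ln w_i$ over $W$. First-order optimality gives
$$\sum_{i\le k}w_i/\bar w_i\le k\le n\qquad\text{for all }w\in W.\tag{4}$$

Branch on $x_1,\dots,x_k$ along the zero branch, as in Lawler's partition [15]. This produces the boxes $F_i=\{x_1=\dots=x_{i-1}=0,\ x_i=1\}$ for $i\le k$, and a last box on which $w^\top x=0$ for all $w\in W$. Below the last box, attach the tree for $\bar w$ with its multipliers from (3).

Below $F_i$, stack the tree for $\bar w$ and the tree for a point of $W$ whose $i$-th coordinate is $a_i$. At each resulting leaf, store the average $\lambda$ of the two multipliers from (3). On that leaf,
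$$\mathcal L(x,\lambda)\ge\beta+\tfrac12(\bar w^\top x+a_i).$$

For $w\in W$ and $i\le j\le k$, the arithmetic–geometric mean inequality and $w_j\le a_i$ give
$$\frac{w_j}{\sqrt n}\le\frac{\bar w_j}{2}+\frac{w_j^2}{2n\bar w_j}\le\frac{\bar w_j}{2}+\frac{a_i}{2n}\cdot\frac{w_j}{\bar w_j}.$$
Multiply by $x_j\in[0,1]$, sum over $j$, and use (4). We obtain $w^\top x/\sqrt n\le\frac12(\bar w^\top x+a_i)$ on $F_i$. Hence $f(w/\sqrt n)\ge\beta$. The tree has at most $nN^2+N$ leaves.

**Part 2.** Split $n=M^2$ binary variables into blocks $I_1,\dots,I_M$ of size $M$. Minimize $\xi\in[0,M]$ subject to $\xi\ge x(I_j)$ for all $j$, and let $w^j$ be the indicator vector of $I_j$. Then $\beta=0$, and the root LP covers every $w\in W$.

For a multiplier $\lambda$, put $\mu=\lambda/\max\{1,\sum_j\lambda_j\}$. For every $x$,
$$\min_{0\le\xi\le M}\mathcal L((x,\xi),\lambda)\le\sum_j\mu_jx(I_j).$$
To see this, take $\xi=0$ if $\sum_j\lambda_j\le1$, and $\xi=\sum_j\mu_jx(I_j)$ otherwise.

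Choose a leaf of depth $k\le\log|\mathcal T|$. Each of the $k+1$ nodes on its path has $\sum_j\mu^v_j\le1$. So some index $j$ has $\mu^v_j\le(k+1)/M$ at all of these nodes.

In the box of this leaf, set the free variables of $I_j$ to 1 and the other free binary variables to 0. Then $M-k\le x(I_j)\le M$, and $x(I_i)\le k$ for $i\ne j$. Every node $v$ on the path therefore satisfies
$$f^v(w^j/\alpha)\le(k+1)+k-\frac{M-k}{\alpha}.$$
By its recursion, $BB^{\rm root}$ is at most the maximum of $f^v$ along any root-to-leaf path. So $BB^{\rm root}(w^j/\alpha)\ge0$ forces $M\le\alpha(2k+1)+k\le\alpha(3k+1)$. $\square$

**Remark 4.** This loss can be avoided without solving LPs online. At each leaf of the tree from Corollary 2, store a multiplier $\lambda^{v,j}$ satisfying (3) for each $w^j/t$. Given a query $w\le\sum_j\mu_jw^j/t$ with $\mu\ge0$ and $\sum_j\mu_j=1$, use the multiplier $\sum_j\mu_j\lambda^{v,j}$. Since $\mathcal L$ is affine in $\lambda$, every leaf bound is then at least $\beta$.

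## 6 Conclusion

A family of polynomially many perturbed MILPs has a common tree of quasi-polynomial size unless $O(\log^2n/\log\log n)$ of its members already fail to share a tree of polynomial size. This number is best possible. For objective polytopes with polynomially many vertices, the two sources of error identified in [7] have different worst-case costs. Reusing a tree of quasi-polynomial size shrinks the certified set by a polylogarithmic factor, while reusing one multiplier vector per node can shrink it by about $\sqrt n$.

Our results are worst-case bounds for variable branching, and we have not tested them computationally. Two questions remain open. The polynomial-size trees of Theorem 1(1) are only shown to exist, and we do not know whether they can be built in polynomial time from a solver for $t$ scenarios. We also do not know whether the dependence on the number of vertices in Corollary 2 can be replaced by a dependence on the size of the formulation.

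## References

[1] A. Basu, T. Chen, M. Conforti, and H. Jiang. Helly systems and certificates in optimization. arXiv:2111.05225.

[2] A. Ben-Tal, O. El Housni, and V. Goyal. A tractable approach for designing piecewise affine policies in two-stage adjustable robust optimization. arXiv:1801.06751.

[3] O. Beyersdorff, N. Galesi, and M. Lauria. A characterization of tree-like resolution size. *Information Processing Letters*, 113, 2013.

[4] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Information Processing Letters*, 24, 1987.

[5] H. Cheng and A. Basu. Theoretical challenges in learning for branch-and-cut. arXiv:2601.23249.

[6] Y. Dahiya and M. Mahajan. On (simple) decision tree rank. arXiv:2209.12877.

[7] A. Deza, F. Badilla, and S. S. Dey. Mixed-integer program sensitivity analysis via branch-and-bound trees. arXiv:2611.04415.

[8] A. Drucker. Multitask efficiencies in the decision tree model. *IEEE Conference on Computational Complexity*, 286–297, 2009.

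[9] A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Information and Computation*, 82, 1989.

[10] G. Gamrath, B. Hiller, and J. Witzig. Reoptimization techniques for MIP solvers. *Experimental Algorithms (SEA)*, 181–192, 2015.

[11] M. Güzelsoy and T. K. Ralphs. Duality for mixed-integer linear programs. *International Journal of Operations Research*, 4(3):118–137, 2007.

[12] T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. *Conference on Computational Learning Theory*, 1995.

[13] W. H. Kautz and R. C. Singleton. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, 10, 1964.

[14] S. Kelley, A. M. Kazachkov, and T. Ralphs. Parametric disjunctive cuts for sequences of mixed integer linear optimization problems. arXiv:2511.15873.

[15] E. L. Lawler. A procedure for computing the K best solutions to discrete optimization problems and its application to the shortest path problem. *Management Science*, 18, 1972.

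[16] P. Pudlák and R. Impagliazzo. A lower bound for DLL algorithms for k-SAT. *ACM–SIAM Symposium on Discrete Algorithms*, 2000.

[17] L. Schrage and L. Wolsey. Sensitivity analysis for branch and bound integer programming. *Operations Research*, 33(5):1008–1023, 1985.
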